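# A Short Proof of the Multiplicative Weight Update Bound for Sequential Bilevel Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molan, Schmidt, and Thürauf analyze a multiplicative weight update (MWU) method by which the leader of a repeated bilevel game learns the values of the follower's quadratic objective function. Their main theorem bounds the error of the method if the unknown coefficients are normalized and have known signs, the follower's monomials have uniformly bounded oscillation on the feasible sets, and the learning rates are at most $1/2$. We give a short and self-contained proof with the same assumptions and constants. It follows one normalized weight over time and needs no auxiliary lemma. Its only analytic step is to integrate a rational function with respect to the learning rate. The same computation covers all learning rates in $(0,1)$ and gives a second-order term with the best possible leading constant.

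*2020 Mathematics Subject Classification.* 90Cxx, 91A26, 91A65.

*Key words and phrases.* Bilevel optimization, Multiplicative weight update, Online inverse optimization, Regret bounds.

## 1. Introduction

The leader of a bilevel problem has to anticipate the follower's reply, which is difficult if she does not know his objective function. If the game is repeated, she can compare anticipated and observed replies and correct her guess. Molan et al. (2025) do so with a multiplicative weight update (MWU) method. Their main result, Theorem 1 of their paper, bounds the sum of the resulting errors, weighted by the learning rates. It assumes normalized unknown coefficients with known signs, a uniform bound on the oscillation of the follower's monomials, and learning rates in $(0,1/2]$.

Our contribution is a simpler proof of this theorem. In every round, the logarithm of a normalized weight changes by an explicit integral over the learning rate. A bound on the integrand produces both the error term and the quadratic term of the theorem. Since a normalized weight cannot exceed one, the claim follows by summation. Under the same assumptions on the problem data, the computation also gives a sharper bound that is valid for all learning rates in $(0,1)$.

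The closest earlier work is the following. The reduction of objective learning to a regret bound is due to Bärmann et al. (2017, 2018), who also treat objectives composed of basis functions; see Theorem 3.5 and Remark 3.8 in the latter paper. We keep this reduction. Molan et al. (2025) combine it with an extension of Theorem 2.1 in Arora et al. (2012) to varying learning rates. The shortest earlier route that we know of instead adapts Lemmas 1 and 2 of Cesa-Bianchi et al. (2007), who study the same update under the name Prod. We compare our proof with both routes. The saving over the first is large. The saving over the second, which is already short, is modest.

Both devices that we combine have precedents. Telescoping the logarithms of normalized weights underlies the relative-entropy proofs of Freund and Schapire (1999) and Arora et al. (2012). It is used for Prod by Orseau et al. (2017) and, with a single weight, for the exponential update by Lattimore (2024). Integrating over the course of a round is the idea behind the continuous-time analyses of Sorin (2009) and Kwon and Mertikopoulos (2017). Finally, Sakaue et al. (2025) revisit the approach of Bärmann et al. by means of follow-the-regularized-leader methods, while Sakaue (2026) and Gupta et al. (2026) obtain regret bounds that do not depend on the time horizon. These three papers analyze other update rules than the one considered here.

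Section 2 fixes the setting, and Section 3 contains the method, the theorem, and its proof. Section 4 compares the proofs, and Section 5 concludes.

## 2. Problem Statement

The follower maximizes $y^\top Qy+c^\top y$ over a set $Y(x)\subseteq\mathbb{R}^n$ that depends on the leader's decision $x\in\mathbb{R}^m$. To treat linear and quadratic terms together, let $[n]:=\{1,\dots,n\}$ and $\mathcal{I}:=[n]\cup[n]^2$, and set

$$
\theta_i:=c_i,\quad \varphi_i(y):=y_i,\qquad \theta_{(i,j)}:=Q_{ij},\quad \varphi_{(i,j)}(y):=y_iy_j .
$$

The follower's objective function is then $g_\theta(y):=\sum_{k\in\mathcal{I}}\theta_k\varphi_k(y)$. For any coefficient vector $\bar\theta$, the optimistic bilevel problem reads

$$
\max_{x,y}\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le 0,\quad y\in\arg\max\{g_{\bar\theta}(y')\colon y'\in Y(x)\}. \tag{$P(\bar\theta)$}
$$

The leader knows all data except for the coefficients indexed by $\mathcal{U}:=\mathcal{U}^c\cup\mathcal{U}^Q$, where $\mathcal{U}^c\subseteq[n]$ and $\mathcal{U}^Q\subseteq[n]^2$. We write $N:=|\mathcal{U}^c|+|\mathcal{U}^Q|$.

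In round $T\in[T^{\max}]$, she forms a guess $\bar\theta^T=(\bar c^T,\bar Q^T)$ and computes a solution $(x^T,\bar y^T)$ of $P(\bar\theta^T)$. She plays $x^T$ and observes a maximizer $y^T$ of $g_\theta$ over $Y(x^T)$. As in Molan et al. (2025), these solutions are taken to exist. Ties may be broken arbitrarily. The error of round $T$ is

$$
E^T:=\sum_{i\in[n]}(\bar c_i^T-c_i)(\bar y_i^T-y_i^T)+\sum_{(i,j)\in[n]^2}(\bar Q_{ij}^T-Q_{ij})(\bar y_i^T\bar y_j^T-y_i^Ty_j^T),
$$

or, equivalently,

$$
E^T=\bigl[g_{\bar\theta^T}(\bar y^T)-g_{\bar\theta^T}(y^T)\bigr]+\bigl[g_\theta(y^T)-g_\theta(\bar y^T)\bigr]. \tag{1}
$$

## 3. The Multiplicative Weight Update Method

In our notation, the three assumptions of Molan et al. (2025) are as follows.

**Assumption 1.** *The unknown coefficients satisfy $\sum_{k\in\mathcal{U}}|\theta_k|=1$.*

In particular, $N\ge1$. For the next assumption, let $\Omega$ be the set of all $x$ such that $G(x,y)\le0$ for some $y\in Y(x)$. Every $x^T$ belongs to $\Omega$, as the choice $y=\bar y^T$ shows.

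**Assumption 2.** *There is a $K\ge0$ with $|\varphi_k(y_1)-\varphi_k(y_2)|\le K$ for all $k\in\mathcal{I}$, $x\in\Omega$, and $y_1,y_2\in Y(x)$.*

**Assumption 3.** *The leader knows the signs $\sigma_k$, $k\in\mathcal{I}$, where $\sigma_k:=1$ if $\theta_k\ge0$ and $\sigma_k:=-1$ otherwise.*

Algorithm 1 is their method, with the cases for $c$ and $Q$ and for the two signs merged.

---

**Algorithm 1** The MWU method of Molan et al. (2025)

**Input:** The set $\mathcal{U}$, the signs $\sigma_k$, and the coefficients $\theta_k$ for $k\notin\mathcal{U}$.

**Output:** Guesses $\bar\theta^1,\bar\theta^2,\dots$

1. Set $w_k^1\leftarrow1$ for $k\in\mathcal{U}$.
2. **for** $T=1,2,\dots$ **do**
3. &emsp;Set $p_k^T\leftarrow w_k^T/\sum_{\ell\in\mathcal{U}}w_\ell^T$ for $k\in\mathcal{U}$.
4. &emsp;Set $\bar\theta_k^T\leftarrow\sigma_kp_k^T$ for $k\in\mathcal{U}$ and $\bar\theta_k^T\leftarrow\theta_k$ otherwise.
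5. &emsp;Compute a solution $(x^T,\bar y^T)$ of $P(\bar\theta^T)$, play $x^T$, and observe $y^T$.
6. &emsp;Set $d^T\leftarrow\max_{k\in\mathcal{U}}|\varphi_k(\bar y^T)-\varphi_k(y^T)|$.
7. &emsp;For $k\in\mathcal{U}$, set $e_k^T\leftarrow\sigma_k(\varphi_k(\bar y^T)-\varphi_k(y^T))/d^T$, or $e_k^T\leftarrow0$ if $d^T=0$.
8. &emsp;Choose $\eta^T\in(0,1/2]$ and set $w_k^{T+1}\leftarrow w_k^T(1-\eta^Te_k^T)$ for $k\in\mathcal{U}$.
9. **end for**

---

Since $|e_k^T|\le1$ and $\eta^T<1$, all weights stay positive and every $p^T$ is a probability vector.

**Theorem 1** (Molan et al. 2025, Theorem 1). *Under Assumptions 1–3, for every $T^{\max}$ and all learning rates $\eta^T\in(0,1/2]$, Algorithm 1 satisfies*

$$
0\le\frac{1}{T^{\max}}\sum_{T=1}^{T^{\max}}\eta^TE^T\le\frac{K}{T^{\max}}\left(\ln N+\sum_{T=1}^{T^{\max}}(\eta^T)^2\right).
$$

*Proof.* Let $a^T:=\sum_{k\in\mathcal{U}}p_k^Te_k^T\in[-1,1]$ and $b^T:=\sum_{k\in\mathcal{U}}|\theta_k|e_k^T$. Both brackets in (1) are nonnegative by the optimality of $\bar y^T$ and $y^T$. Lines 4 and 7 give $E^T=d^T(a^T-b^T)$. Since either $0<d^T\le K$ or $a^T=b^T=0$, we obtain

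$$
0\le E^T\le K(a^T-b^T). \tag{2}
$$

Now fix $k\in\mathcal{U}$ and a round $T$, and write $(a,e,\eta):=(a^T,e_k^T,\eta^T)$. Line 8 multiplies the $k$th weight by $1-\eta e$ and the sum of all weights by $1-\eta a$. The derivative of $-\ln(1-sz)$ with respect to $s$ is $z/(1-sz)=z+sz^2/(1-sz)$. Hence,

$$
\begin{aligned}
\ln\frac{p_k^{T+1}}{p_k^T}=\ln\frac{1-\eta e}{1-\eta a}
&=\int_0^\eta\left(a-e+\frac{sa^2}{1-sa}-\frac{se^2}{1-se}\right)\mathrm{d}s\\
&\ge\int_0^\eta(a-e-2s)\,\mathrm{d}s=\eta(a-e)-\eta^2,
\end{aligned} \tag{3}
$$

because both fractions in the integrand lie in $[0,2s]$ for $0\le s\le1/2$. We sum (3) over $T$ and use $p_k^1=1/N$ and $p_k^{T^{\max}+1}\le1$ to get

$$
\sum_{T=1}^{T^{\max}}\eta^T(a^T-e_k^T)\le\ln N+\sum_{T=1}^{T^{\max}}(\eta^T)^2 .
$$

By Assumption 1, averaging over $k$ with the weights $|\theta_k|$ replaces $e_k^T$ by $b^T$. Multiplying by $K$ and using (2) proves the claim. □

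This completes the proof of the main theorem. The remainder of the section records two by-products. The first is that the threshold $1/2$ and the constant in front of $(\eta^T)^2$ stem only from the estimate $1/(1-s)\le2$.

**Corollary 1.** *Let Assumptions 1–3 hold and allow any $\eta^T\in(0,1)$ in Line 8. Then*

$$
0\le\sum_{T=1}^{T^{\max}}\eta^TE^T\le K\left(\ln N+\sum_{T=1}^{T^{\max}}\psi(\eta^T)\right),
$$

*where $\psi(\eta):=-\ln(1-\eta)-\eta=\eta^2/2+\eta^3/3+\cdots$.*

*Proof.* For $0\le s<1$, both fractions in the integrand of (3) lie in $[0,s/(1-s)]$, and $\int_0^\eta s/(1-s)\,\mathrm{d}s=\psi(\eta)$. All other steps are unchanged. □

**Remark 2.** The leading constant $1/2$ of $\psi$ cannot be lowered. Let $n=2$, $F=G=0$, and $Y(x)=\{y\ge0\colon y_1+y_2=1\}$. Let $Q=0$ be known and let $c=(1/2,1/2)$ be unknown. Then $N=2$, the assumptions hold with $K=1$, and every feasible point is optimal for the follower.

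For a constant learning rate $\eta$, the following is a valid run. In odd rounds, $p^T=(1/2,1/2)$, $\bar y^T=(1,0)$, and $y^T=(0,1)$, so that $E^T=0$. In even rounds, $p^T=((1-\eta)/2,(1+\eta)/2)$, $\bar y^T=(0,1)$, and $y^T=(1,0)$, so that $E^T=\eta$ and the two weights become equal again. For even $T^{\max}$, this gives $\sum_T\eta E^T=T^{\max}\eta^2/2$. For any $C<1/2$, this exceeds $\ln2+CT^{\max}\eta^2$ once $T^{\max}$ is large.

The second by-product is a convergence statement in the spirit of Corollaries 1 and 2 in Molan et al. (2025). We divide by the sum of the learning rates to obtain a weighted mean of the errors.

**Corollary 2.** *Let Assumptions 1–3 hold and let $\eta^T=\gamma/T$ with $\gamma\in(0,1/2]$. Then*

$$
0\le\frac{\sum_{T=1}^{T^{\max}}\eta^TE^T}{\sum_{T=1}^{T^{\max}}\eta^T}\le\frac{K(\ln N+\gamma^2\pi^2/6)}{\gamma\ln(T^{\max}+1)} .
$$

*The same bounds hold if $E^T$ is replaced by either bracket in (1).*

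*Proof.* Combine Theorem 1 with $\sum_{T=1}^{T^{\max}}T^{-2}\le\pi^2/6$ and $\sum_{T=1}^{T^{\max}}T^{-1}\ge\ln(T^{\max}+1)$. Each bracket in (1) lies between $0$ and $E^T$. □

## 4. Comparison with Earlier Proofs

All three proofs use the reduction (2) and the final averaging over $k$. They differ in how they obtain the regret bound in between.

Molan et al. (2025) bound the sum of all weights from above by means of $1+z\le\exp(z)$, and from below by a single weight. They then split the rounds according to the sign of $e_k^T$. For each sign, they use one inequality that compares $1-\eta e$ with a power of $1\mp\eta$ and another one that estimates $\ln(1\mp\eta)$. This amounts to five scalar inequalities and a case distinction that is carried through the whole computation.

Cesa-Bianchi et al. (2007) avoid splitting the rounds. They first prove the auxiliary inequality $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$ by examining the sign of a derivative on two intervals. They then bound the logarithm of the sum of all weights from below with this inequality, bound it from above with $\ln(1+z)\le z$, and compare the two results. Their learning rate is constant, but the argument extends to varying rates.

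In our proof, the auxiliary lemma and the two opposite estimates are replaced by the single display (3) and one telescoping sum. The inequality in (3) is not new in itself, since it also follows from the two logarithmic inequalities just mentioned. The simplification is that neither of them has to be stated or proved, and that no case distinction on the signs of the $e_k^T$ occurs. All that has to be checked is that a fraction with numerator in $[0,s]$ and denominator at least $1/2$ lies in $[0,2s]$.

## 5. Conclusion

We proved the MWU error bound of Molan et al. (2025), with its original assumptions and constants, from one integral estimate. The proof shows where each term comes from. The term $\ln N$ is the largest possible increase of the logarithm of a normalized weight, and $\eta^2=\int_0^\eta2s\,\mathrm{d}s$ is the price of a step of length $\eta$. Like the original theorem, these results concern only the follower's objective function values and give no guarantee for the leader's outcome.
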